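\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\kl}{D_{\mathrm{KL}}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par\smallskip}

\title{The Limits of PMODE: Sharp Bounds for Density Selection by a Validation Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PMODE fits a mixture by trying partitions of the data and keeping the one with the smallest validation loss. We determine how well any loss that scores one candidate at a time can select. Suppose one of $M$ densities is within $L^1$ distance $\delta$ of the truth, with no uniform bound on the densities. For every loss and every sample size there is such a list on which, with probability at least $1/40$, some minimizer has error at least a constant times $\min\{1,\sqrt{\delta\log M}\}$. At any fixed confidence, a loss tuned to $\delta$ attains this order. It follows that, for any losses and split ratios, there are component estimators of $L^1$ rate $1/n$ with which PMODE is not uniformly consistent. Under the boundedness assumptions of the original analysis, with component rate $n^{-1/q}$, we improve the rates of PMODE to $n^{-1/(q+2)}$ in $L^2$ (for $q\ge2$) and $n^{-1/(q+1)}$ in KL divergence (for $q\ge1$). In the worst case over components and their estimators, no loss or split does better.
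\end{abstract}

\section{Introduction}

Mixture models build complicated distributions out of simple ones, and one would like to build their estimators in the same way. Ashtiani, Ben-David and Mehrabian \cite{abm} showed that this is statistically possible for arbitrary components. They apply a component estimator to the blocks of every partition of a subsample, and then choose among the resulting mixtures by comparing them in pairs.

Pairwise comparisons give a search heuristic no objective to improve. Vandermeulen's PMODE \cite{pmode} therefore assigns each candidate a validation loss and minimizes it. That work proves rates for the $L^2$ and log-likelihood losses when the densities are bounded. Its $L^1$ theorem, which needs no boundedness, still uses pairwise tests. It also suggests, on the evidence of the factor three in Scheff\'e's test, that fully generic guarantees may be incompatible with practical optimization.

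This leaves open whether a better loss exists. One could trim or smooth the likelihood, take medians, randomize, or use a criterion that is not an average at all. We show that none of these recovers the generic guarantee, even when minimized exactly. If the best of $M$ candidates has $L^1$ error $\delta$, the best error a loss can guarantee at a fixed high confidence has order
\[
\min\{1,\sqrt{\delta\log M}\},
\]
however large the validation sample is. Pairwise tests achieve $3\delta+O(\sqrt{\log M/n})$. For tests, more data removes the cost of a long list. For losses, it does not.

PMODE is especially exposed to this effect because its list is exponentially long. With $m$ estimation points and component rate $m^{-1/q}$, the product $\delta\log M$ has order $m^{1-1/q}$, which does not vanish when $q\ge1$. We turn this into an inconsistency theorem that covers every loss. We also find the exact worst-case rates in the two bounded settings of \cite{pmode}.

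\section{Background and Main Result}

A \emph{loss} for $n$ points is a map $\ell(g;X,\omega)$ into a totally ordered set. Its arguments are a density $g$, a sample $X=(X_1,\dots,X_n)$ and an independent random seed $\omega$. We abbreviate it to $\ell(g)$ and assume that the event $\ell(g)\le\ell(f)$ is jointly measurable in $(f,g,X,\omega)$. A loss may inspect all of $g$, need not be continuous or computable, and may depend on $n$, $\delta$ and $M$. The only restriction is that it does not see the other candidates.

A \emph{step density} is a density on $[0,1]$ that is constant on each of finitely many equal cells. We write $h^2(p,f)=1-\int\sqrt{pf}$ for squared Hellinger distance, so that
\begin{equation}\label{eq:hell}
2h^2(p,f)\le\|p-f\|_1\le\sqrt8\,h(p,f).
\end{equation}

\subsection{Related Work}

The bound $3\delta+O(\sqrt{\log M/n})$ comes from Yatracos \cite{yat} and Devroye and Lugosi \cite{dl}. The factor three is optimal \cite{bkm} and can now be attained in nearly linear time \cite{aamand}. Constant factors in Hellinger distance are achieved by $T$-estimators and $\rho$-estimators \cite{birge,bbs}. Each of these methods assesses a candidate with reference to the others.

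Particular losses are known to fail. Counterexamples for likelihood and least squares appear in \cite[Chapter~6]{dl}; see also \cite{birge}. The closest work is that of Aiyer, Mansour, Moran and Shao \cite{amms}, whose score functions are essentially our losses. They prove that the log-likelihood cannot rank two models in total variation up to any constant factor. We know of no published lower bound for arbitrary losses in terms of the number of candidates.

Our proof borrows two general techniques. Random densities too fine for the sample to resolve are standard in testing and selection lower bounds \cite{pan,bkm}. The density increment argument goes back to Roth \cite{roth}.

\subsection{The Cost of Scoring Candidates Separately}

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every $M\ge2$, $\delta\in(0,1)$, $n\ge1$ and loss $\ell$, there are step densities $p,f,g_1,\dots,g_K$ with $K<M$ such that
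\[
\|p-f\|_1\le\delta,\qquad \min_i\|p-g_i\|_1\ge c\min\{1,\sqrt{\delta\log M}\},
\]
and, for $n$ i.i.d.\ samples from $p$,
\begin{equation}\label{eq:fail}
\Pr\Bigl(\min_i\ell(g_i)\le\ell(f)\Bigr)\ge\frac1{40}.
\end{equation}
\end{thm}

On this event, one of the distant candidates minimizes the loss over the list $g_1,\dots,g_K,f$. Breaking ties at random at most halves the probability. The matching upper bound is a classical likelihood calculation, applied after discarding most of the data.

\begin{prop}\label{prop:upper}
Let $\eta,\delta\in(0,1)$ and $n\ge1/\delta$. Put $n_0=\lfloor\eta^2/(8\delta)\rfloor$ and $\ell(g)=-\sum_{i\le n_0}\log g(X_i)$. If a list of $M\ge2$ densities contains an $f$ with $h^2(p,f)\le\delta$, then with probability at least $1-\eta$ every minimizer $\hat f$ satisfies
\[
h^2(p,\hat f)\le34\,\eta^{-2}\delta\log(2M/\eta).
\]
\end{prop}

Fix $\eta<1/40$ and let $n\ge1/\delta$. By \eqref{eq:hell}, the two results match in both metrics. The best $L^1$ guarantee is $\Theta(\min\{1,\sqrt{\delta\log M}\})$. When both errors are measured in squared Hellinger distance, it is $\Theta(\min\{1,\delta\log M\})$. In particular, no loss shares the constant-factor robustness of $T$- and $\rho$-estimators.

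\subsection{Idea of the Proof}

For a fixed sample, a loss orders all densities, so its preferences contain no cycle. We construct densities and a sample for which every comparison around a cycle, viewed alone, looks like one between an accurate candidate and a distant one.

A cycle of length three gives competitors at distance about $\eps$ when the accurate candidate has error about $\eps^2$. Spreading this error over a cycle of length $r$ reduces it to $\eps^2/r$. That is not enough, since a loss can break a long cycle by failing only once in $r$ comparisons. We therefore use a grid containing so many cycles that a constant fraction of its points must lose to some successor. Sampling $2^{O(r)}$ competitors exposes these failures, so we may take $r$ of order $\log M$. All proofs are in Appendix~\ref{app}.

\section{Application: The Best Possible Rates for PMODE}

PMODE \cite[Algorithm~1]{pmode} splits $n$ samples from $\sum_{i\le k}w_ip_i$ into $m$ estimation points and $n-m$ validation points, where $1\le m<n$. Given estimators $V_1,\dots,V_k$, it runs through all $k^m$ labeled partitions $(B_1,\dots,B_k)$ of the estimation points in a fixed order. Each yields a candidate
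\[
\sum_{i=1}^k\frac{|B_i|}{m}V_i(B_i).
\]
The output $\hat p$ is the first candidate of smallest validation loss. We allow any loss, any $m$ and any order. The table summarizes the results for component rate $n^{-1/q}$, omitting logarithmic factors from the earlier bounds.

\begin{center}
\begin{tabular}{lll}
\toprule
Setting & Rate in \cite{pmode} & Best worst-case rate of PMODE\\
\midrule
$L^1$, no boundedness, $q\ge1$ & $n^{-1/(q+2)}$ (pairwise tests) & no convergence\\
$L^2$, bounded above, $q\ge2$ & $n^{-1/(q+4)}$ & $n^{-1/(q+2)}$\\
KL, bounded above and below, $q\ge1$ & $n^{-1/(q+2)}$ & $n^{-1/(q+1)}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{There Is No Generic $L^1$-PMODE}

\begin{thm}\label{thm:l1}
Let $k=2$. For each $n\ge2$, fix a loss, a split and an order. There are families $\sP_1,\sP_2$ of densities on $\R$ and estimators $V_1,V_2$ with
\[
\sup_{p\in\sP_i}\E_p\|V_i(Y_1,\dots,Y_j)-p\|_1\le1/j\qquad(i=1,2,\ j\ge1)
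\]
such that the following holds. For every $n\ge2$, on some target $\frac12p_1+\frac12p_2$ with $p_i\in\sP_i$, PMODE has $L^1$ error at least $c$ with probability at least $1/50$. Here $c>0$ is absolute.
\end{thm}

These families satisfy the hypotheses of \cite[Theorem~2.1]{pmode}. The pairwise tests in that theorem therefore cannot be replaced by any generic loss.

\subsection{$L^2$-PMODE and KL-PMODE}

We read the rate assumptions of \cite[Theorems~2.2 and~2.3]{pmode} as bounds in expectation. Fix $0<C_L\le1/2$ and $C_U\ge3$, and write $V_i^{(j)}$ for $V_i$ applied to $j$ samples from $p_i$.
\begin{itemize}
\item[(A)] $q\ge2$. The components and all outputs of the estimators are densities on $\R^d$ bounded by $C_U$, and $\E\|V_i^{(j)}-p_i\|_2^2\le j^{-2/q}$ for all $i,j$.
\item[(B)] $q\ge1$. The components and all outputs are densities on $[0,1]^d$ with values in $[C_L,C_U]$, and $\E\,\kl(p_i\|V_i^{(j)})\le j^{-1/q}$ for all $i,j$.
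\end{itemize}

\begin{thm}\label{thm:rates}
Under (A), the loss $\|g\|_2^2-\frac2{n-m}\sum_{i>m}g(X_i)$ with $m\asymp n^{q/(q+2)}$ gives
\[
\E\|\hat p-p\|_2^2=O(n^{-2/(q+2)}).
\]
Under (B), the negative log-likelihood with $m\asymp n^{q/(q+1)}$ gives
\[
\E\,\kl(p\|\hat p)=O(n^{-1/(q+1)}).
\]
The constants depend only on $k,q,C_L,C_U$. Conversely, in each setting and for every $n$, loss, split and order, there is an instance with $k=2$ and $d=1$ whose risk is at least an absolute constant times the stated rate. This instance may depend on $n$.
\end{thm}

The upper bounds come from standard fast-rate arguments for selection from a finite list \cite{bc,mvdg}. The lower bounds show that changing the loss or the split cannot improve them.

\subsection{Discussion}

Theorems~\ref{thm:l1} and~\ref{thm:rates} concern black-box guarantees. The components and estimators are chosen after the loss, and the estimators behave badly on blocks that mix the components, as the hypotheses permit. The theorems are not minimax lower bounds over all procedures, and they say nothing against PMODE with Gaussian or kernel components.

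The densities in Theorem~\ref{thm:main} become rougher and taller as $n$ grows, so smoothness or boundedness assumptions can exclude them. The loss in Proposition~\ref{prop:upper} uses $\delta$ and $\eta$. We leave open whether the same order can be attained without knowing $\delta$, or in expectation.

\begin{thebibliography}{99}
\bibitem{aamand} A.~Aamand, M.~Aliakbarpour, J.~Y.~Chen, S.~Silwal, R.~Stevens and L.-Y.~Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.
\bibitem{amms} S.~Aiyer, Y.~Mansour, S.~Moran and H.~Shao. A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324, 2026.
\bibitem{abm} H.~Ashtiani, S.~Ben-David and A.~Mehrabian. Sample-efficient learning of mixtures. \emph{AAAI}, 2018.
\bibitem{bbs} Y.~Baraud, L.~Birg\'e and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 2017.
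\bibitem{bc} A.~Barron and T.~Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1991.
\bibitem{birge} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.
\bibitem{bkm} O.~Bousquet, D.~Kane and S.~Moran. The optimal approximation factor in density estimation. \emph{COLT}, 2019.
\bibitem{dl} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{mvdg} C.~Mitchell and S.~van de Geer. Optimal oracle inequalities for model selection. arXiv:0806.4140, 2008.
\bibitem{pan} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem{roth} K.~F.~Roth. On certain sets of integers. \emph{J. London Math. Soc.} 28, 1953.
\bibitem{tsy} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
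\bibitem{pmode} R.~A.~Vandermeulen. PMODE: Theoretically grounded and modular mixture modeling. arXiv:2508.21396, 2025.
\bibitem{yat} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Call a tuple of step densities $(p,f,g_1,\dots,g_K)$ \emph{$\eps$-hard} for a loss if $\|p-g_i\|_1\ge\eps$ for every $i$ and \eqref{eq:fail} holds.

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with three lemmas. The first turns a random triple of numbers into a hard tuple.

Let $(P,F,G)$ be bounded nonnegative random variables, each of mean one, with joint law $\pi$. Divide $[0,1]$ into $N\ge n$ equal cells. Assigning a triple to every cell gives three step functions. Let $p,f,g$ be their normalizations, where the zero function is normalized to the uniform density.

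In the \emph{planted model}, $X_1,\dots,X_n$ are uniform, conditioned to lie in distinct cells. Given $X$, the triples are independent, with law $P\,d\pi$ in the occupied cells and law $\pi$ elsewhere. Let $\sW$ consist of $X$, $\omega$ and the values $(P,F)$ in all cells. Let $\rho(\sW)$ be the probability that $\ell(g)\le\ell(f)$ when the values $G$ are drawn independently from a fixed version of $\pi(\cdot\mid P,F)$. The bias in the occupied cells involves only $P$, so in the planted model $\rho=\Pr(\ell(g)\le\ell(f)\mid\sW)$.

\begin{lemma}\label{lem:plant}
Suppose that $\E|P-F|<\delta$, that $\E|P-G|>\eps$, and that $\liminf_N\E[1-(1-\rho)^K]>1/40$ in the planted model. Then there is an $\eps$-hard tuple with $K$ competitors and $\|p-f\|_1\le\delta$.
\end{lemma}

\begin{proof}
Consider a second experiment. Draw the pairs $(P,F)$ i.i.d.\ over the cells. In each cell draw $K$ conditionally independent copies of $G$, giving $g_1,\dots,g_K$. Finally draw $X$ i.i.d.\ from $p$.

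Let $\bar P$ be the average of $P$ over the cells, and let $c_N\to1$ be the probability that $n$ uniform points lie in distinct cells. On the support of the planted model, the likelihood ratio of the new law of $\sW$ to the planted law is $c_N\bar P^{-n}$. This tends to one in planted probability, so the total variation distance between the two laws tends to zero.

Given $\sW$, the event in \eqref{eq:fail} has probability $1-(1-\rho)^K$. Its probability in the second experiment therefore has limit inferior greater than $1/40$. By the law of large numbers, the required distance bounds hold with probability tending to one. For large $N$, some realization of the cells satisfies both the distance bounds and \eqref{eq:fail}.
\end{proof}

The second lemma supplies the cycle of length three. The measure $\mu$ will describe unoccupied cells and $\nu$ will describe occupied ones. A measure on triples is \emph{cyclic} if it is invariant under cyclic shifts.

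\begin{lemma}\label{lem:triangle}
Let $\eps=4^{-J}$ for an integer $J\ge1$. There are a number $0<\gamma<1$ with $\gamma\le15\eps^2$, a cyclic measure $\mu$ on $[0,\infty)^3$, and a cyclic probability measure $\nu$ on $(0,\infty)^3$, both finitely supported, such that:
\begin{itemize}
\item[(i)] $x_0\,d\mu(x)$ is a probability measure. Under it, $x_1/x_0$ is zero with probability $\gamma$ and otherwise has the law of $y_1/y_0$ for $y\sim\nu$.
\item[(ii)] The only atoms of $\mu$ with a zero entry are the shifts of $(1,e,0)$.
\item[(iii)] The other atoms contribute at least $\eps/3$ to $\int|x_1-x_0|\,d\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $[x_0,x_1,x_2]$ for the sum of the unit masses at the three shifts of a triple, and $\langle t\rangle$ for the unit mass at $t$. The images of these measures under $x\mapsto x_1/x_0$ are as follows.
\[
\begin{array}{l|ll}
&\text{unweighted}&\text{weighted by }x_0\\ \hline
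{[1,t,t^2]}&2\langle t\rangle+\langle t^{-2}\rangle&(1+t)\langle t\rangle+t^2\langle t^{-2}\rangle\\
{[1,e,0]}&\text{(not used)}&\langle e\rangle+e\langle0\rangle
\end{array}
\]
Let $t_l=\exp((-2)^l\eps)$, so that $t_{l+1}=t_l^{-2}$ and $t_{2J}=e$. Define
\[
w_0=1,\qquad d_0=\frac{1+t_0}2,\qquad d_1=\frac{t_0^2-d_0}2=\frac{(2t_0+1)(t_0-1)}4.
\]
For even $l$ with $2\le l<2J$, put $w_l=d_{l-1}/(1+t_l)$ and $d_{l+1}=t_l^2w_l/2$. Finally put $w_{2J}=d_{2J-1}$, and set
\begin{align*}
\mu'&=\sum_{l<2J,\ l\text{ even}}w_l[1,t_l,t_l^2]+w_{2J}[1,e,0],\\
\nu'&=d_0[1,t_0,t_0^2]+\sum_{l<2J,\ l\text{ odd}}d_l[1,t_l,t_l^2].
\end{align*}
By the table and the recursions, the weighted image of $\mu'$ and the unweighted image of $\nu'$ give equal mass to each $t_l$. The former has one further atom, of mass $ew_{2J}$ at zero. Put $Z=\int x_0\,d\mu'=3\sum_ld_l+ew_{2J}$. Then (i) and (ii) hold with $\mu=\mu'/Z$, with $\gamma=ew_{2J}/Z$, and with $\nu$ the normalization of $\nu'$.

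We have $1\le d_0\le1.15$ and $0<d_1\le2\eps$. For even $l\ge2$ we have $t_l\ge1$, so $d_{l+1}\le t_l^2d_{l-1}/4$. The product of $t_l^2$ over even $l<2J$ is at most $e^{2/3}<2$. Hence $d_l\le8\eps2^{-l}$ for odd $l$. It follows that $w_{2J}\le16\eps^2$ and $3\le Z\le11$, so $\gamma\le15\eps^2$. The term $[1,t_0,t_0^2]$ contributes $2(t_0^2-1)/Z\ge4\eps/11$ to the integral in (iii).
\end{proof}

The third lemma concerns a grid. Fix an integer $r\ge2$. Put $T=16^r$, $H=r^T$ and $\Gamma=\{0,\dots,H-1\}^{2r}$. Write each coordinate with $T$ digits in base $r$, most significant first.

A \emph{random move} from $a\in\Gamma$ chooses a set $I$ of $r$ coordinates and a position $t\le T$, both uniformly. In each coordinate of $I$ it keeps the digits before $t$, subtracts one from digit $t$ modulo $r$, and redraws the later digits uniformly. The other coordinates are unchanged. The result $a'$ is \emph{$i$-legal} if coordinate $i$ has increased, $r-1$ coordinates have decreased, and $r$ are unchanged.

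\begin{lemma}\label{lem:grid}
Let $L_s$, $s\in\Z_3$, be functions from $\Gamma$ to one totally ordered set, and let $\theta=2^{-8r-2}$. Call $(s,a,i)$ \emph{weak} if, with probability at least $\theta$, a random move $a'$ from $a$ is $i$-legal and satisfies $L_{s+1}(a')\le L_s(a)$. Then at least $1/12$ of all triples $(s,a,i)$ are weak.
\end{lemma}

\begin{proof}
Suppose not. Then fewer than a quarter of the pairs $(a,i)$ are weak for some $s$. So at least half of the points $a$ have $r$ indices $i$ that are weak for no $s$. By pigeonhole there are an $r$-set $I$ and a set $A\subseteq\Gamma$ of density at least $\alpha=4^{-r}/2$ such that no triple in $\Z_3\times A\times I$ is weak. Fix the coordinates outside $I$ so that $A$ has density at least $\alpha$ in the resulting slice.

Reveal the digits of the coordinates in $I$ one position at a time. This makes the slice a tree of depth $T$, in which the children of a node are indexed by $y\in\Z_r^I$. The vectors $y$ with distinct entries form $(r-1)!$ orbits under $y\mapsto y-\mathbf1$. We claim that at some node, $A$ has density at least $\alpha/2$ in every child belonging to one such orbit.

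If the claim fails, consider a node where $A$ has density $\alpha'\ge\alpha$. Each orbit contains a child of density below $\alpha'/2$. These children form a fraction at least $\xi=(r-1)!/r^r\ge e^{-r}/r$ of all children. Some child therefore has density at least $\alpha'(1+\xi/2)$. Iterating from the root gives $\alpha(1+\xi/2)^T\le1$. This is false, because
\[
T\log(1+\xi/2)\ge\frac{16^re^{-r}}{3r}>(2r+1)\log2=\log(1/\alpha).
\]

Take the node and orbit given by the claim. Choose $(s,a)$ to maximize $L_s(a)$ over $s\in\Z_3$ and over the points $a\in A$ in the children of this orbit. Let $y$ be the child containing $a$, and let $i\in I$ be the unique index with $y_i=0$.

With probability at least $4^{-r}/T$, a move from $a$ chooses $I$ and the digit position of these children. It is then $i$-legal and uniform on the child $y-\mathbf1$. So it lands in $A$ with conditional probability at least $\alpha/2$, in which case $L_{s+1}(a')\le L_s(a)$ by maximality. Since $4^{-r}T^{-1}\alpha/2=\theta$, the triple $(s,a,i)$ is weak, a contradiction.
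\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $r=\max\{2,\lfloor(\log_2M)/8\rfloor-1\}$. Let $\eps$ be the largest power of $1/4$ satisfying
\[
\eps\le2^{-10},\qquad60\eps^2/r<\delta.
\]
Then $\eps$ is at least an absolute constant times $\min\{1,\sqrt{\delta\log M}\}$. We construct an $(\eps/24)$-hard tuple with $\|p-f\|_1\le\delta$.

Take $\mu,\nu,\gamma$ from Lemma~\ref{lem:triangle} and $\Gamma,H,\theta$ from Lemma~\ref{lem:grid}. Set
\[
\beta=\frac{\gamma}{r-1},\qquad D=1+(r+1)\beta,\qquad\zeta=\frac\theta{96}.
\]
Steps 1--4 assume $M\ge2^{24}$, so that $M\ge2^{8r+8}$. Two large parameters will be chosen, first $W$ and then $\Lambda$. Neither depends on $N$.

\step{Step 1: Defining the triple.}

Let $\Theta$ be a random variable with $\log\Theta$ uniform on $[0,W]$. Its density is $1/(Wt)$ on $[1,e^W]$, so
\begin{equation}\label{eq:theta}
\E e^{-\Theta}\le\frac1W,\qquad\tv(\Theta+1,\Theta)\le\frac1W,\qquad\tv(b\Theta,\Theta)\le\frac{\log b}W\quad(b\ge1).
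\end{equation}

Modify $\mu$ as follows. In each shift of $(1,e,0)$, replace the zero by $e^{-\Theta}$, and \emph{mark} that entry with probability $\exp(\Theta-e^W)$. No other entry is marked. Add an atom of weight $r\beta$ at $(1,1,1)$. Then divide by the integral of $x_0$, which is $1+r\beta+O(1/W)\le4$. The result is a cyclic measure $\tilde\mu$ on triples $x$ with marks $\sigma\in\{0,1\}^3$.

Let $\kappa=\int x_0\sigma_0\,d\tilde\mu>0$. If $\sigma_0=1$, then $(x_0,x_1)=(e^{-\Theta},1)$, and the product of $x_0$ and the marking probability does not depend on $\Theta$. Hence, under the probability measure $x_0\sigma_0\,d\tilde\mu/\kappa$, the variable $\log(x_1/x_0)$ has exactly the law of $\Theta$.

To generate an \emph{ordinary cell}, draw $(x,\sigma,z)$ from the measure
\[
d\tilde\mu(x,\sigma)\cdot\Lambda^{-1}e^{-z}\,dz,\qquad0\le z\le\Lambda,
\]
and set $F_s=e^zx_s$ for $s\in\Z_3$. This measure has mass at most one when $\Lambda$ is large. With the remaining probability, set all values and marks to zero. Define
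\begin{equation}\label{eq:triple}
F=F_0,\qquad G=F_1,\qquad P=F\Bigl(1-\frac\beta D+\frac\beta D\cdot\frac{\sigma_0}\kappa\Bigr).
\end{equation}
These variables are bounded and have mean one. Moreover,
\[
\E|P-F|\le2\beta\le60\eps^2/r<\min\{\delta,\eps/24\},\qquad\E|F-G|\ge\eps/12.
\]
Thus $\E|P-G|>\eps/24$, and it remains to check the last hypothesis of Lemma~\ref{lem:plant}.

\step{Step 2: The law of an occupied cell.}

Let $Q$ be the law of a pair that equals
\[
(0,\log(y_1/y_0)),\qquad(0,-\Theta),\qquad(0,0),\qquad(1,\Theta)
\]
with respective probabilities $(1-\gamma)/D$, $\gamma/D$, $r\beta/D$ and $\beta/D$, where $y\sim\nu$.

After biasing an ordinary cell by $P$, the variable $z$ is uniform on $[0,\Lambda]$ and independent of $(x,\sigma)$. The latter has law $x_0\,d\tilde\mu$ with probability $1-\beta/D=(1+r\beta)/D$, and law $x_0\sigma_0\,d\tilde\mu/\kappa$ otherwise. By Lemma~\ref{lem:triangle}(i) and \eqref{eq:theta}, the law of $(\sigma_0,\log(G/F))$ is within $O(1/W)$ of $Q$ in total variation.

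Also $\log F=z+\log x_0$ with $|\log x_0|\le e^W$, and shifting $z$ by $b$ changes its law by at most $|b|/\Lambda$. So in an occupied cell of the planted model, the law of
\begin{equation}\label{eq:occupied}
\bigl(\sigma_0,\ \log(G/F),\ \log F\bigr)
\end{equation}
is within $O(1/W+e^W/\Lambda)$ of $Q\otimes\mathrm{Unif}[0,\Lambda]$.

\step{Step 3: A grid of densities on one sample.}

We define an auxiliary experiment with a density $f_{s,a}$ for every $s\in\Z_3$ and $a\in\Gamma$. Draw $X$ and $\omega$ as in the planted model. Given $X$, the cells are independent.

Each unoccupied cell is ordinary and has value $F_s$ at $(s,a)$. Each occupied cell draws its own independent $z\sim\mathrm{Unif}[0,\Lambda]$, $\Theta$, $y\sim\nu$ and type $j\in\{0,\dots,2r\}$. Type $0$ has probability $(1-\gamma)/D$, and every other type has probability $\beta/D$. These sum to one because $\gamma=(r-1)\beta$. The value of the cell at $(s,a)$ is
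\[
e^zy_s\quad\text{if }j=0,\qquad\qquad\exp(z+a_j\Theta)\quad\text{if }j\ge1.
\]
Let $f_{s,a}$ be the normalized step function with these values, and put $L_s(a)=\ell(f_{s,a})$.

For $1\le i\le2r$, define $\sW_{s,a,i}$ as follows. In each cell, let $F$ be the value at $(s,a)$. Give an unoccupied cell the mark $\sigma_s$, and mark an occupied cell exactly when its type is $i$. Compute $P$ from $F$ and the mark by \eqref{eq:triple}. Then $\sW_{s,a,i}$ consists of $X$, $\omega$ and these pairs $(P,F)$. It does not depend on any move.

Fix $(s,a,i)$ and an $i$-legal $a'$, and let $G$ be the value of a cell at $(s+1,a')$. In an unoccupied cell, $(P,F,G)$ has exactly the law $\pi$, because $\tilde\mu$ is cyclic. In an occupied cell, $\log(G/F)$ is
\begin{itemize}
\item $\log(y_{s+1}/y_s)$ for type $0$;
\item $-b\Theta$, with $1\le b\le H$, for $r-1$ types of total probability $\gamma/D$;
\item zero for $r$ types;
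\item $b\Theta$, with $1\le b\le H$, for the marked type $i$.
\end{itemize}
Furthermore, $\log F$ is $z$ plus an independent shift of size at most $He^W$. By \eqref{eq:theta}, the vector corresponding to \eqref{eq:occupied} has law within $O(\log H/W+He^W/\Lambda)$ of $Q\otimes\mathrm{Unif}[0,\Lambda]$.

There are only $n$ occupied cells. We can therefore choose $W$, and then $\Lambda$, so that for all $N$, all $(s,a,i)$ and all $i$-legal $a'$,
\begin{equation}\label{eq:close}
\tv\bigl((\sW_{s,a,i},f_{s+1,a'}),\ (\sW,g)\bigr)\le\zeta,
\end{equation}
where $(\sW,g)$ has the planted law.

\step{Step 4: Counting the failed comparisons.}

Let $u=\Pr(\rho\ge\theta/48)$ in the planted model. In that model, the event that $\rho<\theta/48$ and $\ell(g)\le\ell(f)$ has probability at most $\theta/48$.

Independently of the auxiliary experiment, choose $(s,a,i)$ uniformly and make a random move $a'$ from $a$. Consider the event
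\[
a'\text{ is $i$-legal},\qquad\rho(\sW_{s,a,i})<\theta/48,\qquad L_{s+1}(a')\le L_s(a).
\]
By \eqref{eq:close}, its probability is at most $\theta/48+\zeta$.

On the other hand, Lemma~\ref{lem:grid} applies to every realization of $(L_s)$, so $(s,a,i)$ is weak with probability at least $1/12$. A weak triple has a legal move. Hence \eqref{eq:close} bounds by $u+\zeta$ the probability that the triple is weak and $\rho(\sW_{s,a,i})\ge\theta/48$. The event above therefore has probability at least $\theta(1/12-u-\zeta)$.

Comparing the two bounds gives $u\ge1/24$. Take $K=48/\theta=192\cdot2^{8r}<M$. Then
\[
\E[1-(1-\rho)^K]\ge\frac{1-e^{-1}}{24}>\frac1{40},
\]
and Lemma~\ref{lem:plant} applies.

\step{Step 5: Short lists.}

If $M<2^{24}$, then $r=2$, and we take $K=1$. Generate ordinary cells from $\mu$ itself, without marks. Put $F=F_0$, $G=F_1$ and $P=F\mathbf1\{G>0\}/(1-\gamma)$. Then $\E P=1$, $\E|P-F|=2\gamma\le30\eps^2<\delta$, and again $\E|P-G|>\eps/24$.

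Under $P\,d\pi$, the ratio $G/F$ has the law of $y_1/y_0$. Build three densities $f_0,f_1,f_2$ as in Step 3, giving every occupied cell type $0$. For large $\Lambda$, the same shift argument puts each $(X,\omega,f_s,f_{s+1})$ within $\zeta$ of the planted law of $(X,\omega,f,g)$. One of the three inequalities $\ell(f_{s+1})\le\ell(f_s)$ always holds. Thus $\E\rho\ge1/3-\zeta$, and Lemma~\ref{lem:plant} applies again.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
If $n_0=0$, the claimed bound exceeds one. Otherwise $n_0\ge\eta^2/(16\delta)$. The laws of $n_0$ samples from $p$ and from $f$ are within total variation $\sqrt{2n_0\delta}\le\eta/2$. Under $f$, Markov's inequality for the square root of the likelihood ratio gives $\Pr(\ell(g)\le\ell(f))\le e^{-n_0h^2(f,g)}$. By a union bound, with probability at least $1-\eta$ under $p$, every minimizer satisfies $h^2(f,\hat f)\le\log(2M/\eta)/n_0$. Now use $h^2(p,\hat f)\le2\delta+2h^2(f,\hat f)$.
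\end{proof}

\subsection{Proofs of Theorems~\ref{thm:l1} and~\ref{thm:rates}}

We first embed a selection problem into PMODE. For a density $g$ on $[0,1]$, let $\iota(g)$ equal $\frac32g(2x)$ on the left half of $[0,1]$ and $\frac12$ on the right half. Let $p_2$ equal $\frac12$ on the left half and $\frac32$ on the right half. Given $p$, we use the components $p_1=\iota(p)$ and $p_2$, the target $p^*=\frac12p_1+\frac12p_2$, and the estimator $V_2\equiv p_2$.

If the first block has size $j$ and $V_1$ returns $\iota(g)$, the candidate is $u_j(g)=\frac jm\iota(g)+(1-\frac jm)p_2$. It satisfies
\begin{equation}\label{eq:far}
\|u_j(g)-p^*\|_1\ge\max\Bigl\{\Bigl|\frac jm-\frac12\Bigr|,\ \frac18\|g-p\|_1\Bigr\}.
\end{equation}
The first bound compares the masses of the two halves. The second follows from the first and the inequality $\|u_j(g)-p^*\|_1\ge\frac38\|g-p\|_1-2|j/m-1/2|$.

For $0<\lambda\le1/2$, the \emph{biased instance} takes $p\equiv1$ and a step density $f$ with $|f-1|\equiv\lambda$. Its estimator $V_1$ returns $\iota(f)$ on at most $m$ points and $p_1$ on more. The error of $V_1$ is at most $\lambda$ in $L^1$, and at most $2\lambda^2$ in squared $L^2$ distance and in KL divergence. By \eqref{eq:far}, every PMODE candidate has $L^1$ error at least $\lambda/8$.

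\begin{lemma}\label{lem:embed}
Let $m$ exceed an absolute constant, and fix $n>m$, a loss $\ell$ and an order of the partitions. There is a loss $\ell'$ for $n-m$ points with the following property. If $(p,f,g_1,\dots,g_K)$ is $\eps$-hard for $\ell'$ and $K\le e^{m/1000}$, then there is an estimator $V_1$ such that:
\begin{itemize}
\item[(i)] On $j\le m$ samples from $p_1$, it returns $\iota(f)$, except that with probability at most $e^{-m/128}$ it returns some $\iota(g_i)$. On more than $m$ points it returns $p_1$. It has no other outputs.
\item[(ii)] With probability at least $1/50$, PMODE has $L^1$ error at least $\eps/8$ on $p^*$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal J$ be the set of integers in $[m/4,3m/4]$, and let $R=\lceil e^{m/300}\rceil$. For $j\in\mathcal J$ we have $\binom mj\ge R$. Let $\tau_j$ be the position in the order of the $R$th partition whose first block has size $j$.

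A sample from $p$ can be converted into a sample from $p^*$ without knowing $p$. Replace each point $Y$ by $Y/2$ with probability $3/8$, and otherwise by a draw from the fixed remaining part of $p^*$. Evaluate $\ell$ on the converted sample, and define, in lexicographic order,
\[
\ell'(g)=\min_{j\in\mathcal J}\bigl(\ell(u_j(g)),\tau_j\bigr).
\]

Now let a hard tuple be given, with competitors indexed by $\Z_K$. Take equal cells on which $p^*$ is constant and divide each into $K$ equal parts. Let $b(x)\in\Z_K$ be the index of the part containing $x$, so that $b(X)$ is uniform for $X\sim p^*$.

Call a block $B$ \emph{flagged} if $m/4\le|B|\le m$ and fewer than $5/8$ of its points lie in the left half. On a flagged block, $V_1$ returns $\iota(g_i)$ with $i=\sum_{x\in B}b(x)$. On other blocks of size at most $m$ it returns $\iota(f)$, and on larger blocks it returns $p_1$. The left half has mass $3/4$ under $p_1$, so Hoeffding's inequality gives (i).

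Under $p^*$ the left half has mass $1/2$. A fixed block with size in $\mathcal J$ is thus unflagged with probability at most $e^{-m/128}$. The sums of $b$ over distinct blocks of equal size are uniform and pairwise independent. By Chebyshev's inequality, $R$ such sums miss a given value with probability at most $K/R$.

Let $\mathcal E$ be the event that, for every $j\in\mathcal J$, the $R$ earliest first blocks of size $j$ are all flagged and their sums cover $\Z_K$. For large $m$,
\[
\Pr(\mathcal E)\ge1-mRe^{-m/128}-mK^2/R\ge4/5.
\]
This event is independent of the validation data and the seed. So, with probability at least $1/50$, $\mathcal E$ holds and $\ell'(g_i)\le\ell'(f)$ for some $i$.

Suppose that in this case PMODE selects an unflagged first block of size $j\in\mathcal J$. Its candidate is $u_j(f)$, and its position exceeds $\tau_j$. There is $j'\in\mathcal J$ with $(\ell(u_{j'}(g_i)),\tau_{j'})\le(\ell(u_j(f)),\tau_j)$, and $u_{j'}(g_i)$ occurs by position $\tau_{j'}$. That candidate has a smaller loss, or the same loss and an earlier position, a contradiction. The selected block is therefore flagged or has size outside $\mathcal J$. Since $\eps\le2$, (ii) follows from \eqref{eq:far}.
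\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Fix $n$ and identify $[n,n+1)$ with the unit interval. Suppose $m$ exceeds a large absolute constant. Apply Theorem~\ref{thm:main} to $\ell'$ with $\delta=1/m$ and $M=\lfloor e^{m/1000}\rfloor$. This gives an $\eps$-hard tuple with $\eps$ an absolute constant. In Lemma~\ref{lem:embed}, the risk of $V_1$ on $j\le m$ points is at most $3/(4m)+2e^{-m/128}\le1/j$, and its risk on more points is zero. If instead $m$ is bounded, use the biased instance with $\lambda=1/(2m)$.

Let $\sP_i$ consist of the $i$th components of these instances, over all $n$. Their supports lie in disjoint intervals. Each estimator can therefore read $n$ from any one data point and then act as it does in instance $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Put $v=q/2$ under (A) and $v=q$ under (B), so that $v\ge1$. Both claimed rates equal $n^{-1/(v+1)}$. Under (B), KL divergence, $h^2$ and squared $L^2$ distance agree up to factors depending on $C_L$ and $C_U$.

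\step{Step 1: The true partition.}

Let $g^*$ be the candidate given by the true labels, with blocks $B_i$ and weights $\hat w_i=|B_i|/m$. By convexity,
\[
\E\|g^*-p\|_2^2\le2\,\E\sum_i\hat w_i\|V_i(B_i)-p_i\|_2^2+2\,\E\Bigl\|\sum_i(\hat w_i-w_i)p_i\Bigr\|_2^2=O(m^{-1/v}).
\]
For the first term, condition on the labels and use $\hat w_i|B_i|^{-1/v}\le m^{-1/v}$ for nonempty blocks. The second expectation is the variance of a mean of $m$ independent functions of squared norm at most $C_U$, so it is at most $C_U/m$.

\step{Step 2: Selection.}

Condition on the estimation points and put $n'=n-m$. Let $\widehat\Delta(g)=\ell(g)-\ell(p)$, with the loss averaged over the validation points.

Under (A), the mean of $\widehat\Delta(g)$ is $\|g-p\|_2^2$. Its centered summands are bounded by $4C_U$ and have variance at most $4C_U\|g-p\|_2^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives
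\[
\E\exp\Bigl(\frac{n'}{8C_U}\Bigl(\frac12\|g-p\|_2^2-\widehat\Delta(g)\Bigr)\Bigr)\le1.
\]
Under (B), $\E\exp(-n'\widehat\Delta(g)/2)=(1-h^2(p,g))^{n'}$, so
\[
\E\exp\Bigl(\frac{n'}2\bigl(2h^2(p,g)-\widehat\Delta(g)\bigr)\Bigr)\le1.
\]
Sum over the $k^m$ candidates, apply Jensen's inequality, and use $\widehat\Delta(\hat p)\le\widehat\Delta(g^*)$. This yields, respectively,
\begin{align*}
\E\|\hat p-p\|_2^2&\le2\|g^*-p\|_2^2+16C_U\,m\log k/n',\\
\E\,h^2(p,\hat p)&\le\tfrac12\kl(p\|g^*)+m\log k/n'.
\end{align*}
By Step 1, the risk is $O(m^{-1/v}+m/n')$. Taking $m\asymp n^{v/(v+1)}$ with $m\le n/2$ proves the upper bounds.

\step{Step 3: The lower bounds.}

The biased instance with $\lambda=m^{-1/(2v)}/2$ satisfies the relevant hypothesis. It forces $L^1$ error at least $m^{-1/(2v)}/16$.

For $m$ above an absolute constant we use a second instance. Let $b=\lfloor m/1000\rfloor\ge8$. The Varshamov--Gilbert bound \cite[Lemma~2.9]{tsy} gives at least $2^{b/8}$ vectors $\sigma\in\{\pm1\}^b$ at pairwise Hamming distance at least $b/8$. Divide $[0,1]$ into $b$ pairs of equal cells, and let $g_\sigma$ equal $1+\lambda\sigma_j$ and $1-\lambda\sigma_j$ on the $j$th pair. These densities are $\lambda/4$-separated in $L^1$, and $\kl(g_\sigma\|1)\le\lambda^2$.

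By Fano's inequality, any rule identifies a uniformly chosen $\sigma$ from at most $n$ samples with probability at most $8(n\lambda^2+\log2)/(b\log2)$. This is at most $1/2$ when $\lambda$ is a small absolute multiple of $\sqrt{m/n}$. So, for some $\sigma$, the true density $g_\sigma$ fails to be the unique minimizer of $\ell'$ with probability at least $1/2$.

Take $p=f=g_\sigma$, with the other densities as competitors. There are fewer than $2^b\le e^{m/1000}$ of them. Lemma~\ref{lem:embed} forces $L^1$ error of order $\sqrt{m/n}$ with probability at least $1/50$. All components and outputs take values in $[1/2,9/4]$. The risk of $V_1$ is $O(e^{-m/128})\le1/m$ on at most $m$ points and zero on more, so the relevant hypothesis holds.

For every $m$, one of the two instances therefore has $\E\|\hat p-p^*\|_1^2\ge cn^{-1/(v+1)}$. The claims follow from $\|\cdot\|_2\ge\|\cdot\|_1$ on $[0,1]$ and Pinsker's inequality.
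\end{proof}

\end{document}
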